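# Computational and statistical limits of outcome-blind propensity score weighting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Propensity score weights are customarily built without looking at outcomes. Tan (2017) supported calibrated weights by their control of mean squared relative errors and by their high-dimensional convergence rates. We show that both guarantees mark limits of outcome-blind weighting as a whole. Assume bounded outcomes and covariates, a compatibility condition, and a logistic approximation with bounded log odds and $L_r$ relative error at most $\varepsilon$. Let $n=p^a$ for an integer $a\ge3$, and let $p\to\infty$ with $\varepsilon$ small and fixed. For $r=2$, range-constrained calibration estimates a population mean with error $O(\varepsilon)$. For every $1\le r<2$, assuming that sparse parities with noise are hard to learn, every polynomial-time outcome-blind weighting method has worst-case error at least $\varepsilon^{1-c}$ along a subsequence, for some $c>0$. Yet error $O(\varepsilon)$ is attained even for $r=1$, both by blind weights with unlimited computation and by convex programs that see a vanishing fraction of the outcomes. We also determine, with no hardness assumption, the minimax error of weights that may see the outcomes of $m$ pilot subjects. For a correct $s$-sparse model with $p\ge n^2$ and $s^2\log(p)/n$ sufficiently small, its order is $n^{-1/2}+\min\{\sqrt{s\log(p)/n},\ s\log(p)/\sqrt{nm}\}$.

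## 1 Introduction

A central attraction of propensity scores is that they separate the design of an observational study from its analysis (Rosenbaum & Rubin 1983; Rubin 2008). The investigator constructs weights from covariates and treatments, and only afterwards averages the outcomes. Inverse probability weighting (IPW), matching, stratification and covariate balancing all follow this pattern (e.g., Hainmueller 2012; Imai & Ratkovic 2014; Zubizarreta 2015). The weights can perform badly, however, even if the propensity score model is almost correct (Kang & Schafer 2007).

Tan (2017) asked what can be guaranteed for such weights when no outcome model is assumed, the logistic model may be wrong, and the covariates are numerous. He showed that the calibration loss controls the mean squared relative error of a propensity score. He also obtained the rate $\sqrt{s\log(p)/n}$ for IPW based on Lasso penalized calibration, where $s$ is the sparsity, $p$ the number of covariates and $n$ the sample size.

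These results leave two questions open. First, is the mean *squared* relative error the right criterion? For bounded outcomes, the worst-case bias of IPW equals the mean *absolute* relative error, which can be far smaller than the root mean square. One might hope to track it with a better loss function, more interactions or a more flexible learner. Second, outcome-assisted methods can converge faster than Tan's rate (Tan 2020; Wang & Shah 2020). How much outcome information does this improvement require?

This article answers both questions for bounded outcomes and covariates, under a bound on the model's log odds and a compatibility condition.

First, we show that the exponent 2 is a computational threshold, assuming the hardness of sparse learning parity with noise (LPN). Calibration with a range constraint has limiting error proportional to the best $L_2$ relative error in the model. For each $1\le r<2$, no polynomial-time outcome-blind method has limiting error proportional to the best $L_r$ relative error, and the shortfall is a power of that error. This holds for dense models with $n$ any fixed integer power of $p$. The weights may be negative and need not come from any propensity score model.

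The barrier disappears if either restriction is lifted. Blind weights found by exhaustive search track the best $L_1$ error. So do weights computed by two convex programs from the design and a small pilot sample of outcomes. Blinding can therefore turn a tractable estimation problem into an intractable one, although the blinded data contain enough information.

Second, we find the minimax rate for weights that may use the outcomes of $m$ pilot subjects, when the sparse model is correct, $p\ge n^2$ and $s^2\log(p)/n$ is small. At $m=0$ it is Tan's rate. Root-$n$ accuracy is possible exactly when $m$ is at least of order $(s\log p)^2$.

Section 2 sets up the problem, Section 3 states the results, and Section 4 discusses their scope and related works. All proofs are in the Appendix.

## 2 Background: weighting and blinding

Let $(X_i,T_i,Y_i)$, $i=1,\ldots,n$, be independent copies of $(X,T,Y)$. Here $X\in[-1,1]^p$ is a covariate vector, $T\in\{0,1\}$ is a treatment, and $Y\in[-1,1]$ is the potential outcome under treatment, observed only if $T=1$. Assume that $T\perp Y\mid X$ and $\pi^*(X)=P(T=1\mid X)>0$. The target is $\mu=E(Y)$. Sample averages are denoted by $\tilde E$, and we take $n\ge4$ and $p\ge2$.

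Let $f(X)=(1,X^{\mathrm T})^{\mathrm T}$ and $\pi(X;\gamma)=\{1+e^{-\gamma^{\mathrm T}f(X)}\}^{-1}$. Fix $B\ge1$ and $\nu\in(0,1]$. For $1\le r\le2$ and $1\le s\le p$, define $\mathcal P_r(s,\varepsilon)$ as the set of laws for which there exist a set $S\ni0$ with $|S|\le s+1$ and a vector $\gamma^\circ$ supported on $S$ such that:

- (C1) $|\gamma^{\circ\mathrm T}f(X)|\le B$ almost surely;
- (C2) $\nu\|b_S\|_1^2\le|S|\,E[\{b^{\mathrm T}f(X)\}^2]$ whenever $\|b\|_1\le8\|b_S\|_1$;
- (C3) the relative error $\Delta=\pi^*(X)/\pi(X;\gamma^\circ)-1$ satisfies $\|\Delta\|_r=(E|\Delta|^r)^{1/r}\le\varepsilon$.

Condition (C2) is a compatibility condition, and holds if $E(ff^{\mathrm T})$ is the identity. The classes grow as $r$ decreases, and $\mathcal P(s)=\mathcal P_r(s,0)$ is the correctly specified model. The outcome regression $y^*(X)=E(Y\mid X)$ is unrestricted.

Tan's mean squared relative error is $\|\Delta\|_2^2$. The bias of IPW based on $\gamma^\circ$ is $E(\Delta y^*)$, whose maximum over outcomes is $\|\Delta\|_1$.

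For $0\le m\le n$, an *$m$-pilot weighting estimator* has the form

$$
\hat\mu=W_0+\frac1n\sum_{i>m}T_iW_iY_i, \tag{1}
$$

where $W_0$ and the $W_i$ are arbitrary, possibly randomized, functions of the design $\{(X_i,T_i):i\le n\}$ and the pilot outcomes $\{T_iY_i:i\le m\}$. These classes increase with $m$, and $m=n$ gives all estimators.

The estimator is *outcome-blind* if $m=0$. This case includes the design-based methods of Section 1. It also includes their augmentation by least squares or by ridge regression with a fixed penalty, since these are linear in the outcomes. We measure performance by

$$
R(\hat\mu,\mathcal P)=\sup_{P\in\mathcal P}\big[E_P\{(\hat\mu-\mu)^2\}\big]^{1/2}.
$$

## 3 Theory and methods

### 3.1 Overview

The table summarizes the limiting worst-case errors in Corollary 1 below. The lower bound is conditional on sparse LPN.

| Weights | $L_2$ relative error $\le\varepsilon$ | $L_r$ relative error $\le\varepsilon$, $1\le r<2$ |
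|---|---|---|
| Blind, polynomial time | $O(\varepsilon)$ | at least $\varepsilon^{1-c}$ |
| Blind, unlimited time | $O(\varepsilon)$ | $O(\varepsilon)$ |
| Small pilot, polynomial time | $O(\varepsilon)$ | $O(\varepsilon)$ |

Section 3.2 gives the upper bounds, Section 3.3 the computational lower bound, and Section 3.4 the minimax rate for a pilot of size $m$.

### 3.2 Attainable errors

Write $\lambda_j=\sqrt{\log(np)/j}$. Let $\hat\gamma$ minimize Tan's penalized calibration loss under a range constraint:

$$
\tilde E\big\{Te^{-\gamma^{\mathrm T}f(X)}+(1-T)\gamma^{\mathrm T}f(X)\big\}+\lambda\|\gamma_{1:p}\|_1
\quad\text{subject to}\quad \max_i|\gamma^{\mathrm T}f(X_i)|\le B. \tag{2}
$$

Put $\hat g=\hat\gamma^{\mathrm T}f$ and $\hat\pi=\pi(\cdot\,;\hat\gamma)$. The estimator $\hat\mu_{\rm RCAL}=\tilde E(TY/\hat\pi)$ is outcome-blind.

The second estimator adapts the debiasing idea of Wang & Shah (2020). Let $1\le m\le n/4$. From the non-pilot subjects, form three disjoint folds of size $\lfloor n/4\rfloor$. Denote averages over the pilot by $\tilde E_0$ and over the folds by $\tilde E_1,\tilde E_2,\tilde E_3$.

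**Algorithm 1.** *Pilot-corrected calibration.*

(i) Solve (2) on fold 1, and let $\chi(x)=1\{|\hat g(x)|\le2B\}$.

(ii) Compute $\hat V=\tilde E_0(\chi TYe^{-\hat g}f)$.

(iii) For the subjects in fold 2, choose numbers $|u_i|\le(1+e^{2B})^2$ minimizing $\|\tilde E_2\{\chi\hat\pi(1-\hat\pi)uf\}-\hat V\|_\infty$.

(iv) Return $\hat\mu_{\rm PIL}=\tilde E_3(\chi TY/\hat\pi)-\tilde E_2\{\chi(T-\hat\pi)u\}$.

This estimator has the form (1). Problem (2) is convex and step (iii) is a linear program. Solving each to objective accuracy $1/n$ suffices for our proofs, so both estimators are computable in polynomial time.

**Proposition 1.** *There are positive constants $c_0\le1$, $A_0$ and $C$, depending only on $(B,\nu)$, such that the following hold when $s\lambda_n\le c_0$.*

*(i) With $\lambda=A_0\lambda_n$, we have $R\{\hat\mu_{\rm RCAL},\mathcal P_2(s,\varepsilon)\}\le C(\varepsilon+\sqrt s\,\lambda_n)$.*

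*(ii) Some outcome-blind estimator $\hat\mu$, with unrestricted computation, satisfies $R\{\hat\mu,\mathcal P_1(s,\varepsilon)\}\le C(\varepsilon+\sqrt s\,\lambda_n)$.*

*(iii) For $1\le m\le n/4$ and any $\lambda\ge A_0\lambda_n$,*

$$
R\{\hat\mu_{\rm PIL},\mathcal P_1(s,\varepsilon)\}\le C\big\{n^{-1/2}+(1+\lambda_m/\lambda)(s\lambda^2+\varepsilon)\big\}. \tag{3}
$$

With $\lambda=A_0\lambda_m$, the bound (3) is of order $n^{-1/2}+\varepsilon+s\log(np)/m$. Sparsity is required only of the approximation $\gamma^\circ$, and not of the minimizer of the expected calibration loss.

To see why a pilot helps, note that misspecification moves the fitted log odds by $O(\|\Delta\|_2)$. The pilot removes the first-order effect of this movement. The remainder is of order $\|\Delta\|_2^2$, which is $O(\|\Delta\|_1)$ because $\Delta$ is bounded.

### 3.3 The computational threshold

In the $k$-sparse LPN problem of dimension $d$, one observes independent pairs $(A_j,\ell_j)$, where $A_j$ is a uniformly random $k$-subset of $\{1,\ldots,d\}$. Under the *null* law, the $\ell_j$ are uniform signs, independent of the $A_j$. Under the *planted* law, a secret $z$ is first drawn uniformly from $\{\pm1\}^d$, and

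$$
\ell_j=e_j\prod_{i\in A_j}z_i,
$$

where the $e_j$ are independent signs with mean $\rho$.

**Assumption 1 (sparse LPN).** There exist rational $\rho\in(0,1)$ and $\beta\in(0,1/2)$, and an integer $k_0$, such that the following holds for every fixed $k\ge k_0$. No randomized polynomial-time algorithm using $\lfloor d^{\beta k}\rfloor$ pairs distinguishes the two laws, with both error probabilities at most $1/3$, for all large $d$.

This is a standard type of conjecture, going back to Feige (2002) and Alekhnovich (2003). See Kothari et al. (2017) and Bangachev et al. (2024) for supporting evidence. Any positive $\beta$ suffices here.

We call a blind estimator *polynomial-time* if one randomized algorithm computes its weights, on every binary design, in time polynomial in $(n,p)$. The algorithm may depend on $(r,a,\varepsilon,B,\nu)$. Our main result is as follows.

**Proposition 2.** *Suppose that Assumption 1 holds. Fix $r\in[1,2)$ and an integer $a\ge1$, and let $n=p^a$. There exist $c>0$ and $\varepsilon_0>0$ such that, for each fixed $\varepsilon\in(0,\varepsilon_0)$, every polynomial-time outcome-blind estimator satisfies*

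$$
\limsup_{p\to\infty}R\{\hat\mu,\mathcal P_r(p,\varepsilon)\}\ge\varepsilon^{1-c}.
$$

*The conclusion remains true if the laws are restricted to have $1/4\le\pi^*\le3/4$ and covariates in $\{\pm1\}$ with $E(ff^{\mathrm T})=I$.*

Thus the difficulty is not due to poor overlap, collinearity or a small sample. For $a\ge3$ and $s=p$, the sampling terms in Proposition 1 vanish, which gives the following.

**Corollary 1.** *Suppose that Assumption 1 holds, $1\le r\le2$, and $n=p^a$ with an integer $a\ge3$. Consider the guarantee*

$$
\limsup_{p\to\infty}R\{\hat\mu,\mathcal P_r(p,\varepsilon)\}=O(\varepsilon)\quad\text{as }\varepsilon\to0. \tag{4}
$$

*Polynomial-time outcome-blind weighting can achieve (4) if and only if $r=2$, and $\hat\mu_{\rm RCAL}$ then does so. For every $r\in[1,2]$, (4) is achieved by a computationally unrestricted blind estimator, and by Algorithm 1 with $m=p^2$ and $\lambda=A_0\lambda_m$.*

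The proof of Proposition 2 uses a polynomial made entirely of high-order interactions that is close in $L_r$ to a polynomial of much lower order. Orthogonality forbids this for $r=2$. The first polynomial defines the true propensity score, and makes treatment assignment indistinguishable in polynomial time from a randomized experiment. The second shows that a logistic model is nearly correct. Accurate blind weights would have to reveal the dependence of treatment on covariates, and so would solve sparse LPN.

### 3.4 High-dimensional analysis

The next result needs neither misspecification nor a computational assumption.

**Proposition 3.** *Suppose that $s\lambda_n\le1$ and $0\le m\le n$, and let $L=\log\{1+p/(ns)\}$. For a universal $c>0$, every $m$-pilot weighting estimator satisfies*

$$
R\{\hat\mu,\mathcal P(s)\}\ge c\left[\frac1{\sqrt n}+\min\left\{\sqrt{\frac{sL}{n}},\ \frac{sL}{\sqrt{nm}}\right\}\right],
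$$

*where the last ratio is infinite for $m=0$. This remains true if $X$ is known to be uniform on $\{\pm1\}^p$ and $Y$ is binary and follows an $s$-sparse logistic model.*

**Corollary 2.** *If $p\ge n^2$, $s\lambda_n\le c_0$ and $0\le m\le n$, then, up to constants depending only on $(B,\nu)$,*

$$
\inf_{\hat\mu\text{ of the form (1)}}R\{\hat\mu,\mathcal P(s)\}\asymp\frac1{\sqrt n}+\min\left\{\sqrt{\frac{s\log p}{n}},\ \frac{s\log p}{\sqrt{nm}}\right\}.
$$

In this setting, a pilot of size $O(s\log p)$ does not improve on Tan's rate. Larger pilots reduce the error in proportion to $m^{-1/2}$. The root-$n$ rate is reached when $m$ is of order $(s\log p)^2$, provided the study is that large.

## 4 Additional discussion

**Scope.** Proposition 2 locates the threshold in $r$, but does not give the best exponent below it. Since $\Delta$ is bounded, Proposition 1(i) gives limiting error $O(\varepsilon^{r/2})$ over $\mathcal P_r$ for $a\ge3$. We do not know whether this exponent can be improved in polynomial time. The constant $c$ in Proposition 2 depends on $r$, $a$ and the constants of Assumption 1, and $\varepsilon$ is held fixed as $p$ grows. In Proposition 3, the pilot subjects are not selected adaptively. All the lower bounds are worst-case statements.

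**Estimation of treatment effects.** The upper bounds apply to the untreated mean when the conditions hold with $T$ replaced by $1-T$. Applying them to both arms gives bounds for the average treatment effect. The lower bounds carry over by setting the untreated potential outcome to zero.

**Related works on high-dimensional causal inference.** Athey et al. (2018) and Tan (2020) obtain root-$n$ inference by combining weights with outcome regressions. The closest positive result is that of Wang & Shah (2020), who allow an arbitrary outcome regression under a correct sparse logistic model. The moment-matching step of Algorithm 1 is their idea. Proposition 1(iii) adds a guarantee in terms of $L_1$ misspecification, and Proposition 3 shows that the dependence on pilot size is optimal in the setting of Corollary 2. The proof of Proposition 3 is a bias–variance argument in the spirit of Derumigny & Schmidt-Hieber (2020). Heller et al. (2009) and Fisher (2020) study sample splitting as an alternative to complete blinding.

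**Related techniques.** Proposition 1(i) combines Tan's analysis with the contraction method of van de Geer (2008). Part (ii) is a direct application of the minimum distance method of Yatracos (1985). Encoding parity constraints through low-order monomials follows Daniely (2016), who proved hardness of agnostically learning halfspaces. Here the target is a scalar that can be estimated efficiently, and hardness arises only through blinding.

The first two steps of Lemma 2 are closely related to the recent counterexamples to heat smoothing and to dimension-free Bernstein inequalities below exponent 2 (arXiv:2612.36345 and references there). We claim no priority for that phenomenon, and give a full proof because exponential accuracy is needed. Amplifying degree gaps by composition is familiar from Nisan & Szegedy (1994).

## Appendix: Technical details

### A.1 Proof of Proposition 1

In this subsection, constants depend only on $(B,\nu)$. Write $g^\circ=\gamma^{\circ\mathrm T}f$ and $\pi^\circ=\pi(\cdot\,;\gamma^\circ)$. By (C1), $|\Delta|\le e^B$, and hence $\|\Delta\|_2^2\le e^B\|\Delta\|_1$. For a fitted function, $E$ integrates over a new observation.

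**Lemma 1.** *Let $\hat\gamma$ solve (2) on a sample of size between $n/8$ and $n$, with $\lambda\ge A_0\lambda_n$ and $s\lambda_n\le c_0$. Let $b=\hat\gamma-\gamma^\circ$, and let $h$ be $b^{\mathrm T}f$ clipped to $[-3B,3B]$. With probability at least $1-2/n$,*

$$
\tilde Eh^2+Eh^2+\lambda\|b\|_1\le C(s\lambda^2+\|\Delta\|_2^2).
$$

**Proof.** Put $c_1=e^{-3B}/\{6(1+e^B)\}$. For $|t|\le3B$, define

$$
\Psi(t)=Te^{-g^\circ}(e^{-t}-1)+(1-T)t-c_1t^2 .
$$

Since $\pi^*e^{-g^\circ}=(1+\Delta)(1-\pi^\circ)$ and $e^{-t}-1+t\ge e^{-3B}t^2/2$,

$$
\begin{aligned}
E\{\Psi(t)\mid X\}&=(1+\Delta)(1-\pi^\circ)(e^{-t}-1+t)-\Delta t-c_1t^2\\
&\ge2c_1t^2-C|\Delta t|\ \ge\ c_1t^2-C\Delta^2 .
\end{aligned}\tag{5}
$$

For any vector $v$, let $h_v$ be $v^{\mathrm T}f$ clipped as above. The variable $\Psi(h_v)$ is a bounded Lipschitz function of $v^{\mathrm T}f$ that vanishes at zero. Symmetrization, contraction and the bounded differences inequality therefore give, for each $M>0$,

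$$
\sup_{\|v\|_1\le M}|(\tilde E-E)\Psi(h_v)|\le CM\lambda_n
$$

with probability at least $1-n^{-2}$. Apply this to $M=2^j\lambda_n$, $j=0,1,\ldots$, stopping when $M\ge1/\lambda_n$. There are at most $n$ such values, and for larger $\|v\|_1$ the boundedness of $\Psi$ suffices. Thus, for $A_0$ large, with probability at least $1-1/n$,

$$
|(\tilde E-E)\Psi(h_v)|\le(\lambda/2)(\|v\|_1+\lambda)\quad\text{for all }v. \tag{6}
$$

By Hoeffding's inequality, with probability at least $1-1/n$, all entries of $(\tilde E-E)ff^{\mathrm T}$ are at most $C\lambda_n$ in absolute value. We work on these two events.

The vector $\gamma^\circ$ is feasible in (2), and $h=b^{\mathrm T}f$ at the sample points. Optimality of $\hat\gamma$ gives

$$
\tilde E\Psi(h)+c_1\tilde Eh^2\le\lambda(\|b_S\|_1-\|b_{S^c}\|_1).
$$

Combining this with (5) and (6) yields

$$
\Gamma:=c_1(\tilde Eh^2+Eh^2)+\tfrac\lambda2\|b\|_1\le2\lambda\|b_S\|_1+\Gamma_0,\qquad\Gamma_0=\lambda^2+C\|\Delta\|_2^2 .
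$$

If $2\lambda\|b_S\|_1\le\Gamma_0$, the result follows. Otherwise $\Gamma\le4\lambda\|b_S\|_1$, so that $\|b\|_1\le8\|b_S\|_1$. Then (C2) implies

$$
\nu\|b_S\|_1^2\le(s+1)\big(\tilde Eh^2+64C\lambda_n\|b_S\|_1^2\big).
$$

For $c_0$ small, this gives $\|b_S\|_1^2\le Cs\Gamma$, and hence $\Gamma\le Cs\lambda^2$. ∎

All three estimators below are bounded by constants. Events of probability $O(1/n)$ therefore contribute only $O(n^{-1/2})$ to their risks.

**Proof of (i).** We have $|\hat\mu_{\rm RCAL}-\tilde E(TY/\pi^\circ)|\le e^B(\tilde Eh^2)^{1/2}$. The average $\tilde E(TY/\pi^\circ)$ has bias at most $\|\Delta\|_1\le\varepsilon$ and variance $O(1/n)$. Lemma 1 completes the proof. ∎

**Proof of (ii).** Let $w_\gamma=1+e^{-g_\gamma}$, where $g_\gamma$ is $\gamma^{\mathrm T}f$ clipped to $[-B,B]$ and $\gamma$ has at most $s+1$ nonzero entries. Let $\phi$ range over the functions $\operatorname{sgn}(v^{\mathrm T}f)$ with $v$ having at most $2s+2$ nonzero entries. Choose $\check\gamma$ to minimize

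$$
\delta(\gamma)=\sup_\phi|\tilde E\{(Tw_\gamma-1)\phi\}|
$$

to within $1/n$, and set $\hat\mu=\tilde E(TYw_{\check\gamma})$.

Let $Z$ be the supremum of $|\tilde E-E|$ over all functions $(Tw_\gamma-1)\phi$ and $TYw_\gamma$. There are at most $(p+1)^{3s+3}$ choices of supports. For fixed supports, the functions $w_\gamma$ and $\phi$ form bounded VC-subgraph classes of index $O(s)$. The uniform entropy bound (van der Vaart & Wellner 1996, Theorems 2.6.7 and 2.14.1) gives $EZ^2\le Cs\lambda_n^2$.

Take $\phi=\operatorname{sgn}\{(\gamma^\circ-\check\gamma)^{\mathrm T}f\}$. Since $\delta(\gamma^\circ)\le\varepsilon+Z$,

$$
E(T|w_{\check\gamma}-w_{\gamma^\circ}|)=E\{(Tw_{\check\gamma}-1)\phi\}-E(\Delta\phi)\le2\varepsilon+2Z+1/n .
$$

Therefore $|\hat\mu-\mu|\le3\varepsilon+3Z+1/n$. ∎

**Proof of (iii).** Condition on fold 1. Define

$$
V=E(\chi TYe^{-\hat g}f),\qquad\tilde V=\tilde E_2\{\chi\hat\pi(1-\hat\pi)uf\}.
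$$

The choice $u=\chi\pi^*y^*/\hat\pi^2$ is feasible in step (iii), and makes the fold-2 average unbiased for $V$. By Hoeffding's inequality, that average and $\hat V$ are both within $C\lambda_m$ of $V$ in supremum norm, with probability at least $1-2/n$. The minimizing choice of $u$ then satisfies $\|\tilde V-V\|_\infty\le C\lambda_m$.

Where $\chi=0$, we have $|h|\ge B\ge1$, so $1-\chi\le h^2$. Where $\chi=1$, we have $h=\hat g-g^\circ$, and Taylor expansion gives

$$
1/\hat\pi=1/\pi^\circ-e^{-\hat g}h+O(h^2),\qquad\pi^\circ-\hat\pi=-\hat\pi(1-\hat\pi)h+O(h^2).
$$

Using also $|\pi^*-\pi^\circ|\le|\Delta|$, we obtain

$$
\begin{aligned}
\tilde E_3(\chi TY/\hat\pi)&=\mu-b^{\mathrm T}V+O(\|\Delta\|_1+Eh^2)+N_1,\\
\tilde E_2\{\chi(T-\hat\pi)u\}&=-b^{\mathrm T}\tilde V+O(\|\Delta\|_1+Eh^2+|N_3|)+N_2,
\end{aligned}
$$

where

$$
N_1=(\tilde E_3-E)(\chi TY/\hat\pi),\quad N_2=\tilde E_2\{\chi(T-\pi^*)u\},\quad N_3=(\tilde E_2-E)(|\Delta|+h^2).
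$$

Each $N_j$ has second moment $O(1/n)$. For $N_2$, this holds because $u$ does not depend on the treatments in fold 2. Subtract the two expansions, use $|b^{\mathrm T}(\tilde V-V)|\le C\lambda_m\|b\|_1$, and apply Lemma 1 with $\|\Delta\|_2^2\le e^B\varepsilon$. This proves (3). ∎

### A.2 Low-order and high-order polynomials that are close in $L_r$

Polynomials on $\{\pm1\}^K$ are multilinear, and their norms refer to the uniform law.

**Lemma 2.** *Fix $r\in[1,2)$ and $\kappa\ge1$. There is an integer $C_*\ge1$ such that, for every integer $J\ge1$, there exist integers $K,D\ge1$ and polynomials $F,G$ on $\{\pm1\}^K$ with rational coefficients satisfying:*

*(a) $F$ has degree at most $D$, and every monomial of $G$ has degree at least $\kappa D$;*

*(b) $\|G\|_1=1$ and $\|F-G\|_r\le2^{-J}$;*

*(c) the absolute coefficients of each polynomial sum to at most $C_*^J$.*

**Proof.** Call a random variable *standard* if it has mean 0, variance 1 and absolute value at most 2. Choose $r/2<v<v_1<v_2<1$, and let $\vartheta=v_2/v_1>1$.

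*Step 1: a fixed gap.* We claim that for each $\eta>0$ there are integers $M,D_0\ge1$ and multilinear polynomials $P,Q$ in $M$ variables with the following properties. The degree of $P$ is at most $D_0$, and all monomials of $Q$ have degree at least $\vartheta D_0$. Moreover, for any i.i.d. standard $\xi=(\xi_1,\ldots,\xi_M)$, some standard function $\xi'$ of $\xi$ satisfies

$$
\|P(\xi)-\xi'\|_r\le\eta,\qquad\|Q(\xi)-\xi'\|_r\le\eta. \tag{7}
$$

Let $\psi(x)=\sqrt2\cos(\omega x)$, and let $\varphi_v$ be the $N(0,v)$ density. In the orthonormal Hermite basis for $\varphi_v$, the squared moduli of the coefficients of $e^{\mathrm i\omega x}$ are the Poisson$(v\omega^2)$ probabilities.

Let $P_0$ be the expansion of $\psi$ under $\varphi_v$, truncated at degree $D_0=\lfloor v_1\omega^2\rfloor$. Let $Q_0$ be the part of its expansion under $\varphi_1$ with degrees in $[v_2\omega^2,2\omega^2]$. By Poisson concentration, as $\omega\to\infty$, $\psi-P_0\to0$ in $L_2(\varphi_v)$ and $\psi-Q_0\to0$ in $L_2(\varphi_1)$. Hölder's inequality gives

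$$
\int|\psi-P_0|^r\varphi_1\le\left\{\int(\psi-P_0)^2\varphi_v\right\}^{r/2}\left\{\int\big(\varphi_1\varphi_v^{-r/2}\big)^{2/(2-r)}\right\}^{1-r/2}.
$$

The last integral is finite because $v>r/2$. Hence both errors tend to zero in $L_r(\varphi_1)$. Under $\varphi_1$, the mean and variance of $\psi$ tend to 0 and 1. Fix a sufficiently large $\omega$.

Let $e_j$ and $t_j$ be the elementary symmetric polynomials and the power sums of $\xi/\sqrt M$. As formal power series,

$$
\sum_je_jx^j=\exp\Big\{\sum_{i\ge1}(-1)^{i-1}t_ix^i/i\Big\}.
$$

Thus $j!e_j$ is a fixed polynomial in $t_1,\ldots,t_j$. It reduces to the Hermite polynomial $\mathrm{He}_j(t_1)$ when $t_2=1$ and $t_3=\cdots=t_j=0$.

As $M\to\infty$, the variable $t_1$ is asymptotically standard normal with bounded moments of every order. Also $t_2\to1$ in every $L_q$ with $q<\infty$, and $|t_i|\le2^iM^{1-i/2}$ for $i\ge3$. These statements are uniform over standard laws, since $|\xi_i|\le2$. Consequently $j!e_j-\mathrm{He}_j(t_1)\to0$ in $L_2$, uniformly over such laws.

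Expand $P_0$ and $Q_0$ in the $\mathrm{He}_j$, and replace each $\mathrm{He}_j$ by $j!e_j$ to define $P$ and $Q$. The degree requirements hold because $e_j$ is homogeneous of degree $j$. Let $\xi'$ be $\psi(t_1)$, centered and scaled to variance one. For large $M$ it is standard, and (7) holds.

*Step 2: an arbitrary gap.* We show by induction on $j\ge0$ that, for every $\eta>0$, some cube carries a standard function $\xi$ and polynomials $F_1,G_1$ within $\eta$ of $\xi$ in $L_r$, with the following degrees. For some $D_1\ge1$, $F_1$ has degree at most $D_1$, and all monomials of $G_1$ have degree at least $\vartheta^jD_1$.

For $j=0$, take all three functions to be one coordinate. For the induction step, first choose $M,P,Q$ from Step 1 with accuracy $\eta/2$. Then choose $(\xi,F_1,G_1)$ from the induction hypothesis with accuracy $\eta'$, and take $M$ copies on disjoint sets of coordinates. By independence and telescoping, for any $A\subset\{1,\ldots,M\}$,

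$$
\Big\|\prod_{i\in A}F_1^{(i)}-\prod_{i\in A}\xi^{(i)}\Big\|_r\le M\eta'(1+\eta')^M,
$$

and the same holds for $G_1$. Since $P,Q$ are already fixed, a small $\eta'$ puts both $P(F_1^{(1)},\ldots,F_1^{(M)})$ and $Q(G_1^{(1)},\ldots,G_1^{(M)})$ within $\eta$ of $\xi'$. The first has degree at most $D_0D_1$. All monomials of the second have degree at least $\vartheta^{j+1}D_0D_1$. This completes the induction.

*Step 3: exponential accuracy.* Apply Step 2 with $\vartheta^j\ge2\kappa$ and accuracy less than $\tau=1/6000$. After a small perturbation of their nonzero coefficients, $F_1$ and $G_1$ are rational and still within $\tau$ of $\xi$. Since $E|\xi|\ge E\xi^2/2=1/2$, we have $\|F_1\|_1\ge1/4$. Since $\|G_1\|_r\le2$,

$$
\|F_1-yG_1\|_r\le4\tau\quad\text{for }1-\tau\le y\le1 .
$$

Let $y_l=1-\tau l/J$ for $l=0,\ldots,J$, and let $c_l=\prod_{i\ne l}y_i/(y_i-y_l)$. By Lagrange interpolation at zero, $\sum_lc_l=1$ and $\sum_lc_ly_l^i=0$ for $1\le i\le J$. In addition,

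$$
\sum_l|c_l|\le(J/\tau)^J\,2^J/J!\le(2e/\tau)^J .
$$

Using $2J$ copies on disjoint coordinates, define

$$
F=\prod_{i=1}^{2J}F_1^{(i)},\qquad G=F-\sum_{l=0}^Jc_l\prod_{i=1}^{2J}\big(F_1^{(i)}-y_lG_1^{(i)}\big).
$$

The degree of $F$ is at most $D=2JD_1$. On expanding $G$, all products with at most $J$ factors of type $G_1$ cancel. Every remaining monomial has degree at least $2\kappa JD_1=\kappa D$, which proves (a). By independence,

$$
\|F-G\|_r\le(2e/\tau)^J(4\tau)^{2J}=(32e\tau)^J\le4^{-J}16^{-J}\le4^{-J}\|F\|_1 .
$$

Thus $\|G\|_1\ge\frac34\|F\|_1\ge\frac34 16^{-J}$. Dividing both polynomials by $\|G\|_1$ gives (b). Property (c) follows because $F_1,G_1$ do not depend on $J$ and sums of absolute coefficients are submultiplicative. ∎

### A.3 Proofs of Proposition 2 and Corollary 1

*Step 1: parameters.* Fix an integer $k_1>\max(k_0,6a/\beta)$, and apply Lemma 2 with $\kappa=4k_1/\beta$. Given $\varepsilon<1$, let $J$ be the smallest positive integer with $6(4C_*^2)^{-J}\le\varepsilon$. Take the corresponding $F,G,K,D$, and set

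$$
k=k_1D,\qquad\eta=2^{-J},\qquad\Lambda=C_*^J,\qquad\alpha=\eta/\Lambda^2 .
$$

Then $6\alpha\eta\le\varepsilon<24C_*^2\alpha\eta$. Also $\eta\le\varepsilon^{2c}$, where $2c=\log2/\log(4C_*^2)$. Hence, for all sufficiently small $\varepsilon$,

$$
\alpha/100\ge\varepsilon^{1-2c}/(2400C_*^2)\ge\varepsilon^{1-c}. \tag{8}
$$

All these quantities stay fixed as the LPN dimension $d$ grows.

*Step 2: a nearly logistic propensity score.* Reserve the indices $1,\ldots,k$. From the other indices form $K$ disjoint blocks of size $q$, where $q$ is the largest power of two with $k+Kq\le d$. Draw $I=(I_1,\ldots,I_K)$ by choosing one index uniformly and independently from each block.

Identify each block with the group $\mathbb Z_2^{\log_2q}$. Let $X=X(I)$ list all nonconstant characters of the product group that depend on at most $D$ blocks. Then $X\in\{\pm1\}^p$ determines $I$, and $q-1\le p=O(d^D)$. The entries of $f(X)$ are orthonormal, and they span every function of at most $D$ of the indices $I_l$.

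For a secret $z$, put $Z=(z_{I_1},\ldots,z_{I_K})$. Call $z$ *regular* if the law of $Z$ has density between $1/2$ and $2$ relative to the uniform law. By the law of large numbers in each block, a random $z$ is regular with probability tending to one. For regular $z$, define

$$
\pi^*(X)=\frac{1+\alpha G(Z)}2,\qquad\gamma^{\circ\mathrm T}f(X)=2\alpha F(Z). \tag{9}
$$

Such a $\gamma^\circ$ exists because $F$ has degree at most $D$.

Since $\alpha\Lambda\le1/2$, we have $1/4\le\pi^*\le3/4$ and $|\gamma^{\circ\mathrm T}f|\le1$. Moreover $\pi(X;\gamma^\circ)=\{1+\tanh(\alpha F)\}/2\ge1/4$. Using $|\tanh x-x|\le|x|^3/3$ and $\alpha^2\Lambda^3\le\eta$, we obtain

$$
|\Delta|\le2|\alpha G-\tanh(\alpha F)|\le2\alpha(|G-F|+\eta).
$$

By regularity, $\|\Delta\|_r\le6\alpha\eta\le\varepsilon$. Thus (9), together with any unconfounded outcome in $[-1,1]$, gives a law in $\mathcal P_r(p,\varepsilon)$. Regularity also gives

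$$
E|2\pi^*-1|\ge\alpha/2. \tag{10}
$$

*Step 3: accurate blind weights detect confounding.* Suppose that a polynomial-time blind estimator violates the conclusion. By (8), for all large $d$ its risk is at most $\alpha/100$ under each of the laws just constructed.

Define a random function $\hat W(x)$ as follows. Draw a design of size $n$, choose $i$ uniformly, replace subject $i$ by $(x,1)$, run the algorithm, and return $W_i$.

If $Y$ is an independent uniform sign, the mean squared error equals $EW_0^2+n^{-1}E\{\pi^*(X)\hat W(X)^2\}$. Hence $E(\pi^*\hat W^2)\le n$. Let $\bar w(x)=E\hat W(x)$. For the two outcomes $Y=\pm y(X)$, the biases are $EW_0\pm E\{(\pi^*\bar w-1)y\}$. Taking $y=\operatorname{sgn}(\pi^*\bar w-1)$ shows that

$$
E|\pi^*\bar w-1|\le\alpha/100 .
$$

Now draw a fresh pair $(X,T)$. Let $\tilde w$ be the average of $n^2$ independent evaluations of $\hat W$ at $X$, and put

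$$
\zeta=(2T-1)\operatorname{sgn}(2-\tilde w).
$$

The second moment bound gives $E(\pi^*|\tilde w-\bar w|)\le n^{-1/2}$. Given $X$, the variables $T$ and $\tilde w$ are independent. Apply the inequality $x\operatorname{sgn}(x-x')\ge|x|-2|x'|$ with $x=2\pi^*-1$ and $x'=\pi^*\tilde w-1$, for which $x-x'=\pi^*(2-\tilde w)$. By (10),

$$
E\zeta\ge\alpha/2-2(\alpha/100+n^{-1/2})\ge\alpha/4
$$

for large $d$.

If instead $T$ is a fair coin independent of $X$, then $E\zeta=0$. Averaging a constant number of copies of $\zeta$ and thresholding at $\alpha/8$ therefore distinguishes the two cases with error probabilities at most $2^{-k}/10$. This test takes polynomial time and uses $O(n^3)=O(d^{3aD})$ pairs $(X,T)$.

*Step 4: generating the study from LPN pairs.* Write $G(Z)=\sum_AG_A\prod_{l\in A}Z_l$. Each $A$ with $G_A\ne0$ has $|A|\ge\kappa D=4k/\beta$. Split it into $t_A=\lceil|A|/k\rceil$ parts whose sizes differ by at most one. Since $t_A\ge4/\beta$ and $k\ge4/\beta$, each part has size at most $k$ and at least

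$$
k-k/t_A-1\ge(1-\beta/2)k .
$$

The simulation needs $\alpha\sum_A|G_A|\rho^{-t_A}\le1$. In Lemma 2, $K$ is a fixed multiple of $J$, and $t_A\le K$. We may therefore take $C_*$ in Step 1 large enough, depending also on $\rho$, that $\sum_A|G_A|\rho^{-t_A}\le\Lambda$ for every $J$. The requirement then holds.

Suppose first that $z_1,\ldots,z_k$ are known. To generate one subject, select $A$ with probability $\alpha|G_A|\rho^{-t_A}$. With the remaining probability, output $X(I)$ for a uniform $I$, with an independent fair coin $T$.

If $A$ is selected, treat each part $A'$ as follows. Read new LPN pairs until the index set consists of $\{1,\ldots,k-|A'|\}$ and one index from each block in $A'$. Assign those block indices to the corresponding $I_l$, and multiply the label by $z_1\cdots z_{k-|A'|}$. Draw the remaining $I_l$ uniformly. Let $2T-1$ be $\operatorname{sgn}(G_A)$ times the product of the $t_A$ adjusted labels.

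The vector $I$ is uniform whichever $A$ is selected. Under the planted law,

$$
E(2T-1\mid I,z)=\sum_A\alpha|G_A|\rho^{-t_A}\operatorname{sgn}(G_A)\,\rho^{t_A}\prod_{l\in A}Z_l=\alpha G(Z).
$$

Given $z$, the subjects are therefore i.i.d. from (9). Under the null law, they are i.i.d. with $T$ a fair coin independent of $X$.

An LPN pair has the pattern required for $A'$ with probability $q^{|A'|}/\binom dk$, which is at least a constant times $d^{-\beta k/2}$. The test of Step 3 thus consumes $O(d^{3aD+\beta k/2})$ pairs in expectation. This is $o(d^{\beta k})$ because $k_1>6a/\beta$. By Markov's inequality, the available pairs run out with probability $o(1)$, in which case we answer arbitrarily.

Finally, run the test for each of the $2^k$ guesses of $(z_1,\ldots,z_k)$, and declare "planted" if any run detects dependence. Under the null law, every guess produces independent treatments, so the error probability is at most $1/10+o(1)$. Under the planted law, the correct guess gives error probability at most $2^{-k}/10+o(1)$. This contradicts Assumption 1 and proves Proposition 2. ∎

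For Corollary 1, note that $p\lambda_n\to0$ when $a\ge3$. With $m=p^2$, we also have $p\lambda_m^2\to0$, and $m\le n/4$ for large $p$. The claims follow from Propositions 1 and 2 and the inclusion $\mathcal P_r\subset\mathcal P_1$. ∎

### A.4 Proofs of Proposition 3 and Corollary 2

Let $X$ be uniform on $\{\pm1\}^p$, and let $R$ denote the worst-case risk, which we may assume finite. Under $P_0$, let $2T-1$ and $Y$ be independent uniform signs, independent of $X$. Changing the mean of $Y$ to $n^{-1/2}/2$ gives $R\ge cn^{-1/2}$ by the usual two-point argument.

If $p<n$, then $sL/n\le p/n^2\le1/n$ and nothing more is needed. Assume henceforth that $p\ge n$, so that $s^2\le n\le p$. Under $P_0$ we have $\mu=0$, and hence

$$
E_0W_0^2+n^{-2}\sum_{i>m}E_0(T_iW_i^2)\le R^2. \tag{11}
$$

*Step 1: alternatives.* Form $s$ disjoint blocks of $q=\lfloor p/s\rfloor$ coordinates. Let $v\in\{0,\pm1\}^p$ have one nonzero entry in each block, with independent uniform positions and signs. Write $\operatorname{av}$ for averaging over $v$, or over two independent copies $v,v'$. Put

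$$
U=v^{\mathrm T}X/\sqrt s,\qquad\sigma^2=sL/n,\qquad\theta^2=\min\{1/4,\ sL/(20m)\}.
$$

Under $P_v$, let $T$ and $Y\in\{\pm1\}$ be conditionally independent given $X$, with

$$
E(2T-1\mid X)=t_v=\tanh(\sigma U/2),\qquad E(Y\mid X)=y_v=\tanh(\theta U-b_0).
$$

The treatment log odds are $\sigma U$. Since $L\le\log(np)$, we have $|\sigma U|\le s\lambda_n\le1$, and so $P_v\in\mathcal P(s)$.

Choose $b_0>0$ so that $\phi_v=y_v(1+t_v)$ has mean zero. This is possible because that mean is positive at $b_0=0$ and tends to $-1$ as $b_0\to\infty$. Then

$$
\tanh b_0=E\{(1+t_v)(y_v+\tanh b_0)\}\le\theta E|U|\le\theta,
$$

so $b_0\le2\theta\le1$. It follows that $E\phi_v^2\le20\theta^2$. Also $Et_v=0$ and $Et_v^2\le\sigma^2/4$.

The target under $P_v$ does not depend on $v$, and equals $\mu_1=-E(y_vt_v)$. Both $t_v$ and the odd part of $y_v$ have the sign of $U$. On $|U|\le3$, their product is at least $c\theta\sigma U^2$. Since $EU^2=1$ and $EU^4\le3$, we have $E(U^2;|U|\le3)\ge2/3$. Therefore

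$$
|\mu_1|\ge c\theta\sigma. \tag{12}
$$

*Step 2: second moments.* Let $N\sim\mathrm{Bin}(s,1/q)$ be the number of coordinates common to the supports of $v$ and $v'$. For a symmetric function of $s$ signs, the fraction of its degree-$j$ squared coefficients supported on $N$ given coordinates is $\binom Nj/\binom sj$, which is at most $N/s$ for $j\ge1$. The Cauchy–Schwarz inequality thus gives

$$
|E(t_vt_{v'})|\le N\sigma^2/(4s),\qquad|E(\phi_v\phi_{v'})|\le20N\theta^2/s. \tag{13}
$$

Let $\mathcal L_v$ be the likelihood ratio of $P_v$ to $P_0$ for the design and the pilot outcomes. A non-pilot subject contributes the factor $1+(2T-1)t_v$, and a pilot subject contributes $1+(2T-1)t_v+TY\phi_v$. Under $P_0$, the inner products of these factors for $v$ and $v'$ are respectively

$$
1+E(t_vt_{v'})\quad\text{and}\quad1+E(t_vt_{v'})+E(\phi_v\phi_{v'})/2 .
$$

Because $n\sigma^2/(4s)+10m\theta^2/s\le L$, (13) implies

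$$
|E_0(\mathcal L_v\mathcal L_{v'})-1|\le e^{LN}-1. \tag{14}
$$

The same bound holds for the ratios $\mathcal L_{v,-i}$ that omit a non-pilot subject $i$.

Let $x=e^L-1=p/(ns)$. Then $sx/q\le2s/n\le2$ and $s/q\le2$. The binomial generating function yields $\operatorname{av}e^{LN}\le e^2$ and

$$
\operatorname{av}\{N(e^{LN}-1)\}=\frac sq\Big\{(1+x)(1+x/q)^{s-1}-1\Big\}\le\frac{16sx}q\le\frac{32s}n. \tag{15}
$$

*Step 3: weights of small variance must be biased.* For $i>m$, let $H_i=\operatorname{av}\{\phi_v(X_i)\mathcal L_{v,-i}\}$. By (1) and a change of measure,

$$
\operatorname{av}E_v\hat\mu=E_0(W_0\operatorname{av}\mathcal L_v)+\frac1n\sum_{i>m}E_0(T_iW_iH_i). \tag{16}
$$

For each fixed $X$, the random signs of $v$ give $U$ the law of a normalized sum of $s$ uniform signs. Hence $\operatorname{av}\phi_v(X)=0$, and so $\operatorname{av}E(\phi_v\phi_{v'})=0$. By (13)–(15),

$$
E_0H_i^2=\operatorname{av}\big[E(\phi_v\phi_{v'})\{E_0(\mathcal L_{v,-i}\mathcal L_{v',-i})-1\}\big]\le640\,\theta^2/n\le160/n .
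$$

Similarly, $E_0(\operatorname{av}\mathcal L_v)^2\le e^2$. Applying the Cauchy–Schwarz inequality and (11) to (16) gives

$$
|\operatorname{av}E_v\hat\mu|\le(e+\sqrt{160})R\le16R .
$$

On the other hand, $|\operatorname{av}E_v\hat\mu-\mu_1|\le R$. Thus $17R\ge|\mu_1|$, and (12) proves Proposition 3. ∎

For Corollary 2, the conditions $p\ge n^2$ and $s\le\sqrt n$ give $L\ge(\log p)/4$ and $\log(np)\le(3/2)\log p$. The lower bound is then Proposition 3. For the upper bound, use Proposition 1(i) or, if $m\ge1$ and it gives a smaller bound, Proposition 1(iii) with $\varepsilon=0$, $\lambda=A_0\lambda_n$ and pilot size $\min(m,\lfloor n/4\rfloor)$. ∎
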